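# LEAST-CHANGE SECANT UPDATE METHODS WITH PERSISTENT ERRORS: WHEN THE TRADITIONAL SECANT CONDITION IS SAFE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Frobenius-norm least-change secant methods, run without safeguards, when every function value has a small relative error of size at most $\varepsilon$. The error may be biased and may depend on the past, but it contains a uniformly distributed random part of size at least $\sigma$. Suppose that the secant equation is solvable for every nonzero step, as it is for the Broyden and Powell-symmetric-Broyden updates. We prove local r-linear convergence with high probability, from any nonsingular initial matrix of the prescribed structure, provided $\varepsilon^2\log(1/\sigma)$ is small. For Broyden's method the rate is $(2+o(1))\varepsilon$, and in each dimension $n\ge4$ the amount of randomness needed has the sharp threshold $\log(1/\sigma)\asymp\varepsilon^{-2}\log(1/\varepsilon)$. Sparse updates behave differently. For every symmetric sparsity pattern that contains the diagonal and is not full, adaptively biased errors can make Schubert's method diverge even when $\sigma$ is a fixed power of $\varepsilon$.

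**Key words.** quasi-Newton methods, inaccurate secant conditions, Broyden's method, Schubert's method, smoothed analysis

## 1. Introduction.

Dennis and Walker (1985) analyzed the sparse update of Schubert (1970) and Broyden (1971) when accurate secant conditions cannot be observed. They identified two causes: noise in function values, and a matrix structure that the Jacobian has only approximately. Their remedy is to filter the secant condition, using a known bound on its error, so that bounded deterioration survives. They expected the traditional, unfiltered condition to be adequate in most applications. They left open both the treatment of other updates and the effect of errors in the steps.

Here we examine that expectation for the method as it is normally run. The same inaccurate values determine the steps and the updates, and nothing is filtered, damped or restarted.

*Problem.* Find a zero $x_*$ of $F:\Omega\subseteq\mathbf R^n\to\mathbf R^n$, given only inaccurate values $f_k\approx F(x_k)$.

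We write $|\cdot|$ for the Euclidean norm and its operator norm, and $\|\cdot\|$ for the Frobenius norm. Let $\mathbf A\subseteq\mathbf R^{n\times n}$ be an affine subspace, and let $B_0\in\mathbf A$. The iteration is

$$
s_k=-B_k^{-1}f_k,\qquad x_{k+1}=x_k+s_k,\qquad
B_{k+1}=\operatorname{argmin}\{\|B-B_k\|: B\in\mathbf A,\ Bs_k=f_{k+1}-f_k\}. \tag{1.1}
$$

See Dennis and Schnabel (1979) for such updates. Noise, nonlinearity and incorrect structure are all covered by one assumption, as we verify in § 5.

*The standard hypothesis.* There are a nonsingular $A_*\in\mathbf A$ and numbers $0<\sigma\le\varepsilon$ and $\rho\in(0,\infty]$ with the following property, in which $\mu=1/|A_*^{-1}|$. Whenever $0<|x_k-x_*|<\rho$, the value $f_k$ is, conditionally on the past, uniformly distributed in a ball $D_k$. This ball has radius at least $\sigma\mu|x_k-x_*|$, and each $f\in D_k$ satisfies

$$
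|f-A_*(x_k-x_*)|\le\varepsilon\mu|x_k-x_*|. \tag{1.2}
$$

The ball may depend on the past in any measurable way. We say that the errors have *level* $(\varepsilon,\sigma)$, and we set $K=|A_*||A_*^{-1}|$.

Thus an adversary may choose the error, apart from a random part that can be far smaller. The stationary iteration $B_k=A_*$ reduces $|x_k-x_*|$ by the factor $\varepsilon$ at each step. In (1.1), however, errors of fixed relative size enter the matrix at every step, so the usual summability argument for bounded deterioration is unavailable. Indeed, we shall see that such errors can drive $B_k$ arbitrarily close to singularity.

Under the standard hypothesis we prove the following for small $\varepsilon$.

1. If the secant equation is solvable in $\mathbf A$ for every nonzero step, and $\varepsilon^2\log(K/\sigma)$ is small, then (1.1) converges locally with high probability and with r-factor $O(\varepsilon)$. The matrix $B_0\in\mathbf A$ need only be nonsingular (Theorem 2.2).
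2. For Broyden's method the factor is explicit, and it is $(2+o(1))\varepsilon$ when $\varepsilon^2\log(nK/\sigma)\to0$ (Theorem 3.1).
3. For $n\ge4$, Broyden's method can be forced to diverge once $\log(1/\sigma)\ge C\varepsilon^{-2}\log(1/\varepsilon)$. This matches Theorem 3.1 up to the value of $C$ (Theorem 4.2).
4. Schubert's method can be forced to diverge already for $\sigma\le\varepsilon^C$, for every symmetric pattern that contains the diagonal and is not full (Theorem 4.1).

The classical local theory is due to Broyden, Dennis and Moré (1973) and Dennis and Walker (1981). Ypma (1983) and Dennis and Walker (1984) treat inaccuracy within the bounded deterioration framework, starting from a good matrix. More recent work on noise concerns BFGS and changes the algorithm. It lengthens the differencing interval (Xie, Byrd and Nocedal (2020); Shi, Xie, Byrd and Nocedal (2022)), relaxes the secant equation (Irwin and Haber (2020)), or enforces eigenvalue bounds (Menickelly, Wild and Xie (2023)). We know of no earlier theorem that gives convergence of the unmodified iteration (1.1) under persistent errors.

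Several of our tools have antecedents. Moré and Trangenstein (1976) used the Frobenius norm of the matrix error to treat arbitrary initial matrices on linear problems, with exact values and a safeguard against singularity. Our perturbed form of their identity resembles the loss bounds of Cesa-Bianchi, Long and Warmuth (1996). Counting good iterations with a potential that involves a determinant goes back to Byrd and Nocedal (1989). The error model is borrowed from smoothed analysis; see Sankar, Spielman and Teng (2006). Prescribing the iterates of a counterexample first is a familiar device; see Dai (2002).

The main new observation is that, under random perturbation, a large increase of the error is paid for by a comparable increase of $|\det B_k|$. We develop this in §§ 2 and 3. The divergence theorems are in § 4, and § 5 returns to the two circumstances of Dennis and Walker (1985).

## 2. Traditional secant conditions and linear convergence.

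Let $\mathbf S$ be the subspace parallel to $\mathbf A$. Following the usage of operator theory, we call $\mathbf S$ *transitive* if $\mathbf Ss=\mathbf R^n$ for every $s\ne0$. In that case let $L(s)v$ be the element of $\mathbf S$ of least norm that maps $s$ to $v$. It is linear in $v$. By compactness there is a constant $\kappa\ge1$ such that

$$
|v|/|s|\le\|L(s)v\|\le\kappa|v|/|s|. \tag{2.1}
$$

Since $B_ks_k=-f_k$, the update in (1.1) is

$$
B_{k+1}=B_k+L(s_k)f_{k+1}. \tag{2.2}
$$

The full matrix space gives the update of Broyden (1965), with $\kappa=1$. The symmetric matrices give the update of Powell (1970), with $\kappa=\sqrt2$. The Toeplitz matrices are also transitive, because the adjoint of $M\mapsto Ms$ is then a convolution with $s$, which is injective. A sparsity subspace is transitive only if its pattern is full.

**DEFINITION 2.1.** Let $r_*<1$. Iteration (1.1) *converges with factor* $r_*$ if the following holds for every nonsingular $B_0\in\mathbf A$, every $r\in(r_*,1)$ and every $\delta\in(0,1)$. There is an $M\ge1$, independent of $x_0$ and of the rule that selects the balls, such that if $0<M|x_0-x_*|<\rho$, then with probability at least $1-\delta$ the iteration is well defined and

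$$
|x_k-x_*|\le Mr^k|x_0-x_*|\qquad\text{for all }k. \tag{2.3}
$$

If $\rho=\infty$, this implies that $\limsup|x_k-x_*|^{1/k}\le r_*$ almost surely, from every $x_0\neq x_*$.

**THEOREM 2.2.** *There is a constant $C_n$, depending only on $n$, with the following property. Let the standard hypothesis hold, let $\mathbf S$ be transitive, and let $\kappa\varepsilon\le1/10$. Set*

$$
\tau=\frac{2\kappa\varepsilon}{1-3\kappa\varepsilon},\qquad
r_*=\tau\exp\{C_n\tau+C_n\tau^2\log(K/\sigma)\}. \tag{2.4}
$$

*If $r_*<1$, then (1.1) converges with factor $r_*$.*

We first make some reductions, which remain in force in § 3. By translation and scaling, take $x_*=0$ and $\mu=1$, so that $|A_*|=K$. We may also take $\rho=\infty$. To see this, continue the iteration outside the ball of radius $\rho$ with artificial values that satisfy the standard hypothesis. On the event (2.3) these values are never used.

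The iteration is then well defined almost surely. By (1.2), $x_k\ne0$ implies $f_k\ne0$. The determinant of (2.2) is a polynomial in $f_{k+1}$ that does not vanish at the origin, so it is nonzero almost surely. The event $x_{k+2}=0$ requires $(B_k+L(s_k)f_{k+1})x_{k+1}=f_{k+1}$. This affine equation fails at $f_{k+1}=0$, so it has probability zero. Likewise $x_1\ne0$ almost surely.

Set

$$
E_k=B_k-A_*,\qquad d_k=f_k-A_*x_k,\qquad t_k=\|L(s_k)A_*x_{k+1}\|.
$$

By (2.1), $|x_{k+1}|\le t_k|s_k|$. Since $|s_k|\le|x_k|+|x_{k+1}|$, it follows that

$$
t_k\le\tfrac12\quad\Longrightarrow\quad |s_k|\le2|x_k|\quad\text{and}\quad|x_{k+1}|\le t_k(1+2t_k)|x_k|. \tag{2.5}
$$

The first lemma replaces bounded deterioration by a bound on an average.

**LEMMA 2.3.** *For all $k$, one has $\|B_{k+1}-B_k\|\le2t_k$, $\|E_k\|^2\le\|E_0\|^2+k$, and*

$$
\sum_{j<k}t_j^2\le k\tau^2+3\|E_0\|^2. \tag{2.6}
$$

*Proof.* Write $L=L(s_k)$, $t=t_k$, $a=A_*x_{k+1}$ and $\bar\varepsilon=\kappa\varepsilon$. By (1.2), (2.1) and the inequality $|x_k|\le(1+t)|s_k|$,

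$$
\|Ld_{k+1}\|\le\bar\varepsilon t,\qquad\|Ld_k\|\le\bar\varepsilon(1+t).
$$

The first assertion follows because $f_{k+1}=a+d_{k+1}$.

Next, $E_ks_k=-a-d_k$ and $E_{k+1}s_k=d_{k+1}-d_k$. The orthogonal projection of any $E\in\mathbf S$ onto the range of $L$ is $L(Es_k)$, and $E_{k+1}-E_k$ lies in that range. Hence

$$
\begin{aligned}
\|E_{k+1}\|^2-\|E_k\|^2
&=\|L(d_{k+1}-d_k)\|^2-\|L(a+d_k)\|^2\\
&=\|Ld_{k+1}\|^2-t^2-2\langle Ld_k,La+Ld_{k+1}\rangle\\
&\le(1+\bar\varepsilon)\{2\bar\varepsilon t-(1-3\bar\varepsilon)t^2\}\\
&\le\tfrac12(1+\bar\varepsilon)(1-3\bar\varepsilon)(\tau^2-t^2).
\end{aligned}
$$

Sum these inequalities, and use $\tau<1$ and $\frac23\le(1+\bar\varepsilon)(1-3\bar\varepsilon)\le1$. ∎

Call an index $k$ *regular* if $t_k\le\frac12$ and $t_{k+1}\le\frac12$. By (2.6), irregular indices have frequency $O(\tau^2)$. But a single one can increase $|x_k|$ by an arbitrarily large factor. We therefore need a potential whose increase at such an index is controlled. The next lemma states what is required of it.

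**LEMMA 2.4.** *Let $\xi_k\ge0$ be determined once $f_{k+1}$ is drawn. Suppose that, conditionally on everything that precedes this drawing, $\Pr(\xi_k>u)\le e^{-u}$ for $u\ge0$. Set $\zeta_k=\max\{0,\xi_k-2\log(1/\tau)\}$. Suppose that for constants $c_1,c_2,\Lambda\ge0$,*

$$
\Phi_{k+1}-\Phi_k\le c_1t_k+c_2\zeta_k+
\begin{cases}\log t_k&\text{if $k$ is regular},\\ \Lambda&\text{otherwise.}\end{cases}
$$

*Put $\Lambda'=\Lambda+\log(1/\tau)+\frac12$. Then, with probability at least $1-\delta$,*

$$
\Phi_k\le\Phi_0+k\{\log\tau+c_1\tau+8\tau^2\Lambda'+2c_2\tau^2\}+M_0\qquad\text{for all }k,
$$

*where $M_0$ depends only on $\|E_0\|$, $\tau$, $c_1$, $c_2$, $\Lambda$ and $\delta$.*

*Proof.* We have $\log t\le\log\tau+\frac12(t^2/\tau^2-1)$ and $t\le\frac12(\tau+t^2/\tau)$. At an irregular index, $4(t_k^2+t_{k+1}^2)\ge1$. Thus for every $k$,

$$
\Phi_{k+1}-\Phi_k\le\log\tau+\frac12\Big(\frac{t_k^2}{\tau^2}-1\Big)+\frac{c_1}2\Big(\tau+\frac{t_k^2}{\tau}\Big)+4\Lambda'(t_k^2+t_{k+1}^2)+c_2\zeta_k.
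$$

All terms except the last are summed by means of (2.6).

Conditionally, $\Pr(\zeta_k>u)\le\tau^2e^{-u}$, so the conditional mean of $e^{\zeta_k/2}$ is at most $1+\tau^2$. Therefore $\exp(\frac12\sum_{j<k}\zeta_j-k\tau^2)$ is a nonnegative supermartingale. Its maximal inequality shows that, with probability at least $1-\delta$, $\sum_{j<k}\zeta_j\le2k\tau^2+2\log(1/\delta)$ for all $k$. ∎

We now relate the determinant to the error. We use the inequality of Brudnyi and Ganzburg (1973): if $V\subset\mathbf R^n$ is a convex body, $V'\subseteq V$ has positive volume, and $p$ is a real polynomial of degree at most $m$, then

$$
\sup_V|p|\le\Big(\frac{4n\operatorname{vol}V}{\operatorname{vol}V'}\Big)^m\sup_{V'}|p|. \tag{2.7}
$$

It extends to vector-valued $p$ by taking a suitable component.

**LEMMA 2.5.** *There are variables $\zeta_k$ as in Lemma 2.4 and a number $\Lambda_1\ge0$, at most $\log(K/\sigma)$ times a constant depending on $n$, such that*

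$$
\log\frac{|\det B_{k+1}|}{|\det B_k|}\ge
\max\Big\{0,\ \log\frac{|x_{k+1}|}{|x_k|},\ \log\frac{|B_k^{-1}|\,|x_{k+1}|}{|s_{k+1}|}\Big\}-\Lambda_1-n\zeta_k. \tag{2.8}
$$

*Proof.* Condition on everything that precedes the drawing of $f_{k+1}$. Consider

$$
p(f)=\frac{\det(B_k+L(s_k)f)}{\det B_k},\qquad
\tilde p(f)=\frac{\operatorname{adj}(B_k+L(s_k)f)\,f}{\det B_k}.
$$

Both are polynomials of degree at most $n$. The left side of (2.8) is $\log|p(f_{k+1})|$, and $\tilde p(f_{k+1})=-p(f_{k+1})s_{k+1}$.

Let $V$ be the ball of radius $R=2K|x_{k+1}|$ about the origin. It contains $D_{k+1}$. By equivalence of norms there is a $c_n\ge1$ such that, on $V$, the derivative of any polynomial of degree at most $n$ is bounded by $c_n/R$ times its supremum.

We have $p(0)=1$. We also have $p(f_k)=0$, because $(B_k+L(s_k)f_k)s_k=0$. If $|x_{k+1}|\ge|x_k|$, then $|f_k|\le2K|x_k|\le R$, and the mean value theorem gives $1\le c_n(|x_k|/|x_{k+1}|)\sup_V|p|$. Finally, the derivative of $\tilde p$ at the origin is $B_k^{-1}$. In all cases, therefore,

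$$
c_n\sup_V|p|\ge\max\{1,|x_{k+1}|/|x_k|\},\qquad
c_n\sup_V|\tilde p|\ge|B_k^{-1}|\,|x_{k+1}|. \tag{2.9}
$$

Put $\Theta=8n(2K/\sigma)^n$. Apply (2.7) to the sublevel sets of $|p|$ in $D_{k+1}$, using $\operatorname{vol}V/\operatorname{vol}D_{k+1}\le(2K/\sigma)^n$. This gives

$$
\Pr\{|p(f_{k+1})|<(\Theta e^u)^{-n}\sup_V|p|\}\le\tfrac12e^{-u},
$$

and the same bound holds for $\tilde p$. Let $\xi_k$ be the least $u\ge0$ for which neither event occurs. Then $\Pr(\xi_k>u)\le e^{-u}$. By (2.9), inequality (2.8) holds with

$$
\Lambda_1=n\log\Theta+\log c_n+2n\log(1/\tau).
$$

The bound on $\Lambda_1$ follows from $\sigma\le\tau$ and $\sigma\le1/10$. ∎

*Proof of Theorem 2.2.* Define

$$
\psi(B)=\tfrac12\log\det(I+B^TB)-\log|\det B|,\qquad\psi_k=\psi(B_k).
$$

In terms of the singular values $\lambda_i$ of $B$, we have $\psi(B)=\frac12\sum_i\log(1+\lambda_i^{-2})$. Thus

$$
0\le\psi(B)\le n+n\max\{0,\log|B^{-1}|\}. \tag{2.10}
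$$

The gradient of $\frac12\log\det(I+B^TB)$ is $B(I+B^TB)^{-1}$, whose Frobenius norm is at most $\sqrt n/2$. By Lemma 2.3,

$$
\psi_{k+1}-\psi_k\le\sqrt n\,t_k-\log\frac{|\det B_{k+1}|}{|\det B_k|}. \tag{2.11}
$$

Set

$$
\Gamma=n(\Lambda_1+2),\qquad\Phi_k=\log|x_k|+\max\{\psi_k,\Gamma\}.
$$

For any $k$, use (2.11), the second entry of the maximum in (2.8), and $\max\{\psi_{k+1},\Gamma\}\le\psi_{k+1}+\Gamma$. They give

$$
\Phi_{k+1}-\Phi_k\le\Gamma+\Lambda_1+\sqrt n\,t_k+n\zeta_k.
$$

Now let $k$ be regular. Then $|s_{k+1}|\le2|x_{k+1}|$ by (2.5). By (2.10), the maximum in (2.8) is therefore at least $\psi_k/n-2$. Hence

$$
\psi_{k+1}\le\Big(1-\frac1n\Big)\psi_k+\frac\Gamma n+\sqrt n\,t_k+n\zeta_k
\le\max\{\psi_k,\Gamma\}+\sqrt n\,t_k+n\zeta_k.
$$

Together with (2.5), this yields

$$
\Phi_{k+1}-\Phi_k\le\log t_k+(2+\sqrt n)t_k+n\zeta_k.
$$

Lemma 2.4 now applies with $c_1=2+\sqrt n$, $c_2=n$ and $\Lambda=\Gamma+\Lambda_1$. Since $\log|x_k|\le\Phi_k$, and $\Phi_0-\log|x_0|$ does not depend on $x_0$, the theorem follows. ∎

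## 3. Speed of convergence.

For Broyden's update the determinant is an affine function of $f_{k+1}$. This leads to an explicit rate in which the dimension appears only under a very small exponent.

**THEOREM 3.1.** *Let the standard hypothesis hold with $\mathbf A=\mathbf R^{n\times n}$ and $\varepsilon\le1/10$. Set*

$$
\tau=\frac{2\varepsilon}{1-3\varepsilon},\qquad
r_*=\tau e^{4\tau}\Big(\frac{7\sqrt n\,K}{\sigma\tau^3}\Big)^{8\tau^2}. \tag{3.1}
$$

*If $r_*<1$, then Broyden's method converges with factor $r_*$.*

*Proof.* Take $\Phi_k=\log|x_k|-\log|\det B_k|$. The update $B_{k+1}=B_k+f_{k+1}s_k^T/|s_k|^2$ can be rewritten as

$$
B_k=B_{k+1}\big(I+s_{k+1}s_k^T/|s_k|^2\big). \tag{3.2}
$$

If $k$ is regular, then $|s_{k+1}|\le2|x_{k+1}|\le2t_k|s_k|$. So $|\det B_k|\le(1+2t_k)|\det B_{k+1}|$, and (2.5) gives

$$
\Phi_{k+1}-\Phi_k\le\log t_k+4t_k.
$$

For any $k$, the ratio $\det B_{k+1}/\det B_k$ is affine in $f_{k+1}$. It equals $1$ at the origin and $0$ at $f_k$. Thus it has the form

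$$
\frac{w^T(f_k-f_{k+1})}{w^Tf_k},
$$

where $w$ is a unit vector determined before $f_{k+1}$ is drawn. A one-dimensional marginal of the uniform distribution on the unit ball has density at most $\sqrt n$. Hence

$$
\xi_k=\max\Big\{0,\ \log\frac{\sigma|x_{k+1}|}{2\sqrt n\,|w^T(f_k-f_{k+1})|}\Big\}
$$

satisfies the assumption of Lemma 2.4. Since $|f_k|\le1.1K|x_k|$,

$$
\Phi_{k+1}-\Phi_k\le\log\frac{3\sqrt nK}{\sigma}+\xi_k\le\log\frac{3\sqrt nK}{\sigma\tau^2}+\zeta_k.
$$

Apply Lemma 2.4 with $c_1=4$ and $c_2=1$. Because $3e^{3/4}<7$, the coefficient of $k$ in its conclusion is at most $\log r_*$. By Lemma 2.3, $|\det B_k|$ grows at most polynomially in $k$, and this growth is absorbed by taking $r>r_*$. ∎

*Remark.* If $\varepsilon=0.01$ and $\sqrt nK/\sigma\le10^{25}$, then $r_*<0.03$. For fixed $n$ and $K$, any $c<1/32$, and small $\varepsilon$, formula (3.1) gives $r_*<1$ whenever

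$$
\log(1/\sigma)\le c\,\varepsilon^{-2}\log(1/\varepsilon). \tag{3.3}
$$

The leading factor $2$ cannot be reduced. For $n=1$ and $f_k=(1+\epsilon_k)x_k$, one has $x_{k+1}=x_kx_{k-1}(\epsilon_k-\epsilon_{k-1})/(f_k-f_{k-1})$. Starting from $B_0=1$, errors $\epsilon_k=(-1)^k\varepsilon+O(\varepsilon^2)$ give $|x_{k+1}/x_k|=2\varepsilon+O(\varepsilon^2)$ for $k\ge1$.

## 4. Divergence.

In this section $F(x)=x$, $A_*=I$ and $\rho=\infty$, and we also allow $\sigma=0$. We say that errors of level $(\varepsilon,\sigma)$ *can force divergence* if there are a vector $z\ne0$ and a rule for selecting the balls $D_k$ with the following property. Starting from $B_0=I$ and any positive multiple $x_0$ of $z$, and for **every** choice of the values $f_k\in D_k$, the iteration is well defined and

$$
\liminf_{k\to\infty}|x_k|^{1/k}>1.
$$

In particular, the initial matrix is exact and $x_0$ may be arbitrarily close to the solution.

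**THEOREM 4.1.** *Let $\mathbf A$ be a sparsity subspace whose pattern is symmetric, contains the diagonal, and is not full. There is a $C$, depending only on $n$, such that for all sufficiently small $\varepsilon$ and all $\sigma\le\varepsilon^C$, errors of level $(\varepsilon,\sigma)$ can force divergence of Schubert's method.*

**THEOREM 4.2.** *Let $n\ge4$. There is a $C$, depending only on $n$, such that for all sufficiently small $\varepsilon$ and all*

$$
\sigma\le\exp\{-C\varepsilon^{-2}\log(1/\varepsilon)\},
$$

*errors of level $(\varepsilon,\sigma)$ can force divergence of Broyden's method.*

Both proofs construct a cycle that doubles the scale of the iterates and returns the matrix to a neighborhood of $I$.

We begin with notation. Let $\mathbf Z$ be a sparsity subspace containing $I$, possibly the full space. Let $P_i$ project onto the coordinates allowed in row $i$, and let $W(s)$ be the matrix whose $i$th row is $(P_is)^T/|P_is|^2$. We write $\mathbf e_i$ for the coordinate vectors and $\mathbf 1$ for their sum.

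A *state* $(B,s,x)$ consists of the current matrix, the step just taken, and the point at which $F$ is about to be evaluated. A value $f$ leads to the state

$$
B_+=B+\operatorname{diag}(f)W(s),\qquad s_+=-B_+^{-1}f,\qquad x_+=x+s_+. \tag{4.1}
$$

A *path* is a finite sequence of such transitions, with every $x$ and $P_is$ nonzero and every $B_+$ nonsingular. Its *error* is the largest value of $|f-x|/|x|$ along it. Multiplying all vectors in a path by a positive scalar gives another path.

The *condition* of a transition is the largest of

$$
2,\quad\|B\|,\quad\|B_+^{-1}\|,\quad|s|/|x|,\quad\max_i|x|/|P_is|,\quad|x|/|x_+|.
$$

The condition of a path is the product of the conditions of its transitions.

We shall usually prescribe the iterates. A desired step $s_+$ is obtained by taking the value with components

$$
f^{(i)}=-\frac{(Bs_+)^{(i)}}{1+(W(s)s_+)^{(i)}}, \tag{4.2}
$$

provided the denominators are nonzero and the resulting $B_+$ is nonsingular.

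Let $\eta$ be small and put $\theta=\eta^5$. Constants implied by $O$ and $\asymp$ are independent of $\eta$. Call $u$ *spread* if $|P_iu|\asymp|u|$ for all $i$. Call a state *quiet at scale* $\lambda$ if $\lambda\|W(s)\|=O(\eta^4)$.

**LEMMA 4.3.** *Let $(B,s,x)$ be quiet at scale $\lambda$, with $B$ and $B^{-1}$ of norm $O(1)$.*

(a) *The step $s_+=-\lambda u$, where $|u|\asymp1$, is obtained with $f=\lambda(Bu+O(\eta^4))$, and then $B_+=B+O(\eta^4)$.*

(b) *Suppose that $x=\lambda(u+h)$, where $u$ and $h$ are spread, $|u|\asymp1$ and $|h|\asymp\eta$. Suppose also that $Bu-u=O(\eta)$ and $Bh-h=O(\eta^2)$. Prescribe the next two iterates to be $\lambda h$ and any point of norm $\asymp\lambda\theta$. The resulting path has error $O(\eta)$. Its final state is quiet at scale $\lambda\theta$, and its final matrix is*

$$
B-\operatorname{diag}(h)W(u)+O(\eta^2). \tag{4.3}
$$

*Proof.* Part (a) is immediate from (4.1) and (4.2).

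In (b), the first step is $-\lambda u$, and (a) applies. The second step is $-\lambda(h+O(\theta))$. By (4.2), it requires the value $\lambda(h+O(\eta^2))$. Since $W(-\lambda u)=-W(u)/\lambda$, we obtain (4.3), and this matrix is nonsingular. The two values differ from $\lambda(u+h)$ and $\lambda h$ by $O(\lambda\eta)$ and $O(\lambda\eta^2)$, respectively. Finally, $W$ of the second step has norm $O(1/(\lambda\eta))$, which gives quietness at scale $\lambda\theta$. ∎

We refer to the path in (b) as the *pair* $[u,h]$ at scale $\lambda$. Pairs can be concatenated at scales $\lambda,\lambda\theta,\lambda\theta^2,\dots$.

Fix a spread vector $z$ with entries $0$ or $1$, and put $G=2\theta^{-2n-2}$. An *amplifier* is a path with error $O(\eta)$ that leads

- from a state $(I,s^\circ,x^\circ)$, where $|s^\circ|\asymp1$ and $\theta^2\le|x^\circ|=O(\eta)$,
- to a state $(B,\,-G(1-\theta)z,\,G\theta z)$, where $B=I+O(\eta)$.

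**LEMMA 4.4.** *Suppose that for every small $\eta$ there is an amplifier of condition at most $\Pi=\Pi(\eta)$. Then there are constants $C_1$ and $C_2$ such that, for small $\eta$, errors of level $(C_1\eta,\sigma)$ can force divergence whenever $\sigma\le(\eta/\Pi)^{C_2}$.*

*Proof.* Choose $\gamma\ge1$ so that the amplifier ends with $\|B-I\|\le\gamma\eta/2$. Let $\mathcal H(\lambda)$ be the compact set of states with $B\in\mathbf Z$ and

$$
\|B-I\|\le\gamma\eta,\qquad|s+\lambda z|\le\lambda\eta,\qquad|x-\lambda\theta z|\le\lambda\theta\eta.
$$

We first steer an arbitrary state of $\mathcal H(1)$ exactly to $(I,\lambda s^\circ,\lambda x^\circ)$, where $\lambda=\theta^{2n+2}$.

The vectors $v_j=\mathbf 1+\mathbf e_j$ form a basis of $\mathbf R^n$ and have no zero entries. Therefore the linear map

$$
(w_1,\dots,w_n)\mapsto\sum_j\operatorname{diag}(w_j)W(v_j)
$$

is onto $\mathbf Z$. Let $Y\mapsto(w_j(Y))_j$ be a linear right inverse. Put $u_0=x/\theta-\eta\mathbf 1$ and

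$$
Y_0=(B-I)/\eta-W(u_0).
$$

Choose a constant $\gamma'$ with $\|Y_0\|\le\gamma'-1$ throughout $\mathcal H(1)$. Then choose a constant $\ell\geq1$ so that every entry of every $w_j(Y)$ is at most $\ell/2$ in modulus when $\|Y\|\le\gamma'$.

For such a $Y$, perform the following $2n+1$ pairs, at scales $\theta,\dots,\theta^{2n+1}$:

$$
[u_0,\eta\mathbf 1];\qquad
[v_j,\eta(\ell\mathbf 1+w_j(Y))],\ j=1,\dots,n;\qquad
[-v_j,\eta\ell\mathbf 1],\ j=1,\dots,n.
$$

Follow them with the iterates $\lambda(x^\circ-s^\circ)$ and $\lambda x^\circ$, using Lemma 4.3(a). All matrices along this path are $I+O(\eta)$, so its error is $O(\eta)$. Since $W(-v_j)=-W(v_j)$, the terms containing $\ell$ cancel in (4.3). The final matrix is thus

$$
I+\eta\{Y_0-Y+\mathcal E(Y)\},
$$

where $\mathcal E(Y)\in\mathbf Z$ is continuous in $Y$ and is uniformly $O(\eta)$. By Brouwer's theorem, $Y\mapsto Y_0+\mathcal E(Y)$ has a fixed point in the ball $\|Y\|\le\gamma'$. For this $Y$ the final matrix is exactly $I$.

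This steering path has a bounded number of transitions, each of condition $\eta^{-O(1)}$. Append the amplifier, scaled by $\lambda$. We obtain a path from the given state of $\mathcal H(1)$ to a state

$$
(B',\,-2(1-\theta)z,\,2\theta z),\qquad\|B'-I\|\le\gamma\eta/2.
$$

Its error is at most $C_1\eta/2$ for a constant $C_1\geq2$, and its condition is at most $\eta^{-O(1)}\Pi$.

Let $\Delta=(\eta/\Pi)^{C_2}$ with $C_2$ large. By Lemma A.1 of the appendix, the path still ends in $\mathcal H(2)$ if its initial coordinates and all its relative errors $(f-x)/|x|$ are perturbed by at most $\Delta$. By compactness, finitely many such paths serve for all of $\mathcal H(1)$. This gives a measurable rule: select a path that serves for the present state, and take balls of radius $\sigma|x|$ centered at $x+|x|g$, where $g$ runs through the relative errors of that path. By scaling, the rule takes $\mathcal H(\lambda)$ into $\mathcal H(2\lambda)$ for every $\lambda>0$.

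For $x_0=\lambda z$, center $D_0$ at $(1-\theta)x_0$. The first state then lies in $\mathcal H(\lambda)$. All cycles have the same length, and within a cycle $|x_k|$ is bounded below by a fixed multiple of the scale at which that cycle began. Geometric divergence follows. ∎

*Proof of Theorem 4.1.* Regard the pattern as a graph. Two of its vertices are nonadjacent, so there is a maximal independent set with at least two elements. Split it into nonempty sets $J_1$ and $J_2$, with indicator vectors $z_1$ and $z_2$. By maximality, $z=z_1+z_2$ is spread.

Put $R=G/\eta^2$. Prescribe $x_k=\alpha_kz_1+\beta_kz_2$ as follows, and start from the state $(I,x_1-x_0,x_1)$.

| $k$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|---|
| $\alpha_k$ | $\eta^2$ | $0$ | $R$ | $-\eta^2$ | $2\eta R$ | $\eta R$ | $\eta^2R$ | $\theta\eta^2R$ |
| $\beta_k$ | $1$ | $\eta$ | $0$ | $R$ | $-\eta$ | $2\eta^2R$ | $\eta^2R$ | $\theta\eta^2R$ |

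Consecutive entries in each row differ by at least $\eta^2$, so $|P_is_k|\ge\eta^2$ for all $i$ and $k$. Outside $J_1\cup J_2$, take the components of $f_k$ to be zero. The corresponding rows of the matrix then never change.

For $i\in J_1\cup J_2$, independence makes $P_is_k$ a multiple of $\mathbf e_i$. So $B_k$ remains diagonal, with a common entry $a_k$ on $J_1$ and a common entry $b_k$ on $J_2$. By (4.2), $f_k=\alpha_k'z_1+\beta_k'z_2$, where

$$
a_0=1,\qquad a_{k+1}=a_k\frac{\alpha_{k+1}-\alpha_k}{\alpha_{k+2}-\alpha_k},\qquad\alpha_k'=a_k(\alpha_k-\alpha_{k+1}).
$$

The same formulas hold for $b_k$, $\beta_k$ and $\beta_k'$. Up to factors $1+O(\eta)$, they give these values:

| $k$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $a_k$ | $-\eta^2/R$ | $1$ | $1$ | $2$ | $1$ | $1$ |
| $b_k$ | $1$ | $-\eta/R$ | $1$ | $1$ | $2$ | $1$ |
| $\alpha'_k$ | $\eta^2$ | $R$ | $-2\eta R$ | $2\eta R$ | $\eta R$ | $\eta^2R$ |
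| $\beta'_k$ | $\eta$ | $\eta$ | $R$ | $-2\eta^2R$ | $2\eta^2R$ | $\eta^2R$ |

Comparing the tables shows that $|f_k-x_k|=O(\eta)|x_k|$ for $1\le k\le6$, and that $B_6=I+O(\eta)$. The path is therefore an amplifier. It has six transitions, each of condition $\eta^{-O(1)}$. Apply Lemma 4.4 with $\eta=\varepsilon/C_1$. ∎

In the sparse construction, a row that sees only a small part of the step is corrupted in one iteration. For Broyden's update the corruption must be accumulated slowly, and the next lemma does this.

From now on the pattern is full and $z=\mathbf e_4$. Let $X=\operatorname{span}\{\mathbf e_1,\mathbf e_2,\mathbf e_3\}$. We extend $3\times3$ matrices by the identity on $X^\perp$, and we put $m=\lceil\eta^{-2}\rceil$.

**LEMMA 4.5.** *Let $U$ be a fixed nonsingular $3\times3$ matrix. Let $q,v\in X$ be fixed vectors with $|q|=1$, $v\perp q$ and $Uq=q$. There is a sequence of $2m$ pairs, with error $O(\eta)$, that changes a matrix $U+O(\eta)$ into a matrix $U(I-qv^T)+O(\eta)$.*

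*Proof.* Put

$$
\omega=\frac1{2m\eta}\asymp\eta,\qquad u_\pm=z\pm\eta v,\qquad h_\pm=\pm\omega|u_\pm|^2q.
$$

Alternate the pairs $[u_+,h_+]$ and $[u_-,h_-]$. By (3.2) and $u_\pm\perp q$, these pairs multiply the matrix on the right by $I\mp\omega qu_\pm^T+O(\eta^4)$. Moreover,

$$
(I-\omega qu_+^T)(I+\omega qu_-^T)=I-m^{-1}qv^T.
$$

Every product of consecutive unperturbed factors has the form $I-c\,qv^T+O(\eta)$ with $0\le c\le1$. These products are bounded, so the perturbations contribute $O(m\eta^4)=O(\eta^2)$ in total. This proves the formula for the final matrix.

It also shows that every intermediate matrix has a bounded inverse and fixes $z$ and $q$ up to $O(\eta)$. The hypotheses of Lemma 4.3(b) therefore hold throughout, with uniform constants. ∎

Let $U$ be a real $3\times3$ matrix whose eigenvalues all equal $1$. It is upper triangular in some orthonormal basis $q_1,q_2,q_3$ of $X$. Hence

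$$
U=(I-q_2v_2^T)(I-q_1v_1^T),\qquad v_2\in\operatorname{span}\{q_3\},\quad v_1\perp q_1.
$$

Two applications of Lemma 4.5 lead from $I+O(\eta)$ to $U+O(\eta)$. Two applications in the reverse order, with $-v_1$ and $-v_2$, lead back. Each passage takes $4m$ pairs.

*Proof of Theorem 4.2.* Put

$$
R=G\theta^{-8m-3},\qquad\nu=\tfrac12+\theta,\qquad
U_0=\begin{pmatrix}3&1&0\\-3&0&1\\1&0&0\end{pmatrix},\qquad
\mathbf a=\begin{pmatrix}1\\-1\\0\end{pmatrix},\qquad
\mathbf b=\begin{pmatrix}1\\-3\\2\end{pmatrix}.
$$

The characteristic polynomial of $U_0$ is $(\lambda-1)^3$. We first describe three transitions from the state $(U_0,-\mathbf e_1,x_1)$, where

$$
x_1=U_0\mathbf e_1-\mathbf e_1=(2,-3,1)^T=U_0\mathbf a.
$$

Prescribe $s_1=R\mathbf a$. Then (4.2) gives $f_1=Rx_1/(R-1)$, and

$$
B_1=\bar B_1+O(1/R),\qquad\bar B_1=\begin{pmatrix}1&1&0\\0&0&1\\0&0&0\end{pmatrix}.
$$

Next prescribe $s_2=R(\nu\mathbf b-\mathbf a)$. We have $\bar B_1\mathbf a=0$, $\bar B_1\mathbf b=-2\mathbf a$ and $1+s_1^Ts_2/|s_1|^2=2\nu$. Thus $f_2=R\mathbf a+O(1)=x_2+O(1)$, and

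$$
B_2=\bar B_2+O(1/R),\qquad\bar B_2=\begin{pmatrix}3/2&1/2&0\\-1/2&1/2&1\\0&0&0\end{pmatrix}.
$$

By (3.2), $\det B_1=1/(1-R)$ and $\det B_2=\det B_1/(2\nu)$. So both inverses exist and are $O(R)$.

At $x_3=x_1+R\nu\mathbf b$, take $f_3=R\nu\mathbf b$. Then $B_3=U(\nu)+O(1/R)$, where

$$
U(\nu)=\bar B_2+\frac{\nu\mathbf b(\nu\mathbf b-\mathbf a)^T}{|\nu\mathbf b-\mathbf a|^2}.
$$

On $X$, the eigenvalues of $\bar B_2$ are $1,1,0$, and $\bar B_2\mathbf b=0$. The eigenvalues of $U(\nu)$ on $X$ are therefore $1$, $1$ and

$$
\frac{14\nu^2-4\nu}{14\nu^2-8\nu+2},
$$

the last with eigenvector $\mathbf b$. In particular, $U_1=U(\frac12)$ has only the eigenvalue $1$, and $U_1\mathbf b=\mathbf b$. We conclude that

$$
B_3=U_1+O(\theta),\qquad|s_3|\asymp R,\qquad
x_4=\frac{4\nu-2}{14\nu-4}R\,\mathbf b+O(1)=\theta R\big(\tfrac43\mathbf b+O(\theta)\big). \tag{4.4}
$$

These three transitions have error $O(1/R)$. Multiplying all matrices and all values on the left by one nonsingular matrix $T$ does not change Broyden's iterates. Taking $T=I+O(\eta)$, we may therefore run the same transitions from any matrix $U_0+O(\eta)$. They then have error $O(\eta)$ and end at a matrix $U_1+O(\eta)$.

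We now assemble an amplifier.

1. Start from $(I,-z,x^\circ)$, where $x^\circ$ is the first point of the passage from $I$ to $U_0+O(\eta)$, begun at scale $\theta$. Perform that passage.
2. With $\lambda_1=\theta^{4m+1}$, continue with the iterates $\lambda_1U_0\mathbf e_1$ and $\lambda_1x_1$. By Lemma 4.3(a), the error is $O(\eta)$ and the matrix remains $U_0+O(\eta)$.
3. Perform the three transitions above, scaled by $\lambda_1$. By (4.4), the resulting state is quiet at scale $\lambda_1\theta R$.
4. At that scale, perform the pair with $h=\eta z$ and $u=x_4/(\theta R)-h$. Since $u=\frac43\mathbf b+O(\eta)$, Lemma 4.3(b) applies, and the matrix remains $U_1+O(\eta)$.
5. Perform the passage from $U_1+O(\eta)$ to $I+O(\eta)$.
6. The next scale is $R\theta^{8m+3}=G$. Finish with the iterates $Gz$ and $G\theta z$, using Lemma 4.3(a).

This path has $O(\eta^{-2})$ transitions of condition $\eta^{-O(1)}$ and three transitions of condition $R^{O(1)}$. Hence $\log\Pi=O(\eta^{-2}\log(1/\eta))$. Apply Lemma 4.4 with $\eta=\varepsilon/C_1$. ∎

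## 5. An application.

We return to the two circumstances of Dennis and Walker (1985), and allow both to occur at once.

**COROLLARY 5.1.** *Let $F(x_*)=0$, let $F$ be differentiable at $x_*$, let $\mathbf S$ be transitive, and let $A_*\in\mathbf A$ be nonsingular. Suppose that $f_k=F(x_k)+N_k$, where, conditionally on the past, $N_k$ is uniformly distributed in a ball contained in $\{N:|N|\le\varepsilon_F|F(x_k)|\}$. Suppose that this ball has radius at least $\sigma_F|F(x_k)|$, where $\sigma_F>0$. If*

$$
|A_*^{-1}|\big(|F'(x_*)-A_*|+\varepsilon_F|F'(x_*)|\big)<\varepsilon\le\frac1{10\kappa},
$$

*then the standard hypothesis holds with $\sigma=\sigma_F/2$ and some $\rho>0$. Consequently (1.1) converges with the factor (2.4), or with the factor (3.1) for Broyden's method, provided that factor is less than $1$.*

*Proof.* For $x$ near $x_*$, differentiability gives

$$
|F(x)-A_*(x-x_*)|+\varepsilon_F|F(x)|\le\varepsilon\mu|x-x_*|.
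$$

This implies (1.2). It also implies $|F(x)|\ge\frac12\mu|x-x_*|$, which gives the required lower bound on the radius. ∎

For Broyden's method, take $A_*=F'(x_*)$. The r-factor is then about $2\varepsilon_FK$ when $\varepsilon_FK$ and $(\varepsilon_FK)^2\log(nK/\sigma_F)$ are small. The corresponding estimate of Dennis and Walker (1985, formula (4.2)) is about $(1+\sqrt n)\varepsilon_FK$. Theirs is a deterministic q-factor, and it also covers sparse updates. It requires a filtered secant condition, a known error bound, accurate values in the steps, and a good initial matrix. Ours is a probabilistic r-factor and requires none of these.

The corollary also shows that symmetry or Toeplitz structure may be imposed, with the traditional secant condition, on a Jacobian that only nearly has that structure.

For sparse updates the conclusion is the opposite. Fix a symmetric pattern containing the diagonal, let $F(x)=x$, and consider errors of level $(\varepsilon,\varepsilon^C)$ with $C$ large and $\varepsilon$ small. By Theorems 3.1 and 4.1, the traditional secant condition is safe against all such errors exactly when the pattern is full. For the other patterns, a guarantee against this class of errors requires a change to the method, such as the filter of Dennis and Walker.

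The divergence theorems use a bias that adapts to the history of the iteration. They do not decide how Schubert's method behaves under unbiased errors, or when $\sigma$ is comparable with $\varepsilon$. The convergence theorems concern relative errors, and they make no claim about an absolute noise floor.

## Appendix.

Here we prove the perturbation estimate used in Lemma 4.4. Give a state the coordinates $(B,\,s/|x|,\,x/|x|,\,\log|x|)$, and describe the value $f$ by its relative error $g=(f-x)/|x|$.

**LEMMA A.1.** *There is a $c$, depending only on $n$, with the following property. Take a path with error at most $1$ and condition at most $\Pi$. Perturb its initial coordinates and each of its relative errors by at most $\Delta\le\Pi^{-c}$. Then every transition remains well defined, and the coordinates of every state change by at most $\Pi^c\Delta$.*

*Proof.* Consider a transition of condition $Q$. By (4.1), the new coordinates are obtained from the old ones and $g$ through a bounded number of sums, products, square roots and reciprocals, one logarithm, and one matrix inversion. The coordinate $\log|x|$ enters only additively. All other operands have size at most $Q^{O(1)}$. The arguments of the square roots, reciprocals and logarithm are at least $Q^{-O(1)}$, and the inverse matrix has norm at most $Q$.

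Since $Q\ge2$, there is therefore a $c_0=c_0(n)$ such that the transition is defined, and is Lipschitz with constant $Q^{c_0}$, within distance $Q^{-c_0}$ of its unperturbed arguments.

Let $Q_j$ be the condition of the $j$th transition, and let $\Delta_j$ be the deviation after it. While the arguments remain in these neighborhoods, $\Delta_j\le Q_j^{c_0}(\Delta_{j-1}+\Delta)$. By induction,

$$
\Delta_j\le(Q_1\cdots Q_j)^{c_0+1}\Delta.
$$

If $\Delta\le\Pi^{-c_0-1}$, the same induction shows that the arguments never leave the neighborhoods. Take $c=c_0+1$. ∎
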